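# On the Shape of Learning Curves in Language Generation: When More Data Must Increase Hallucination

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on more data should not get worse. In classification this can always be arranged: Bousquet et al. [BDK+22, COLT] turn any learner into one whose expected error never increases with the sample size. We ask whether the same holds for language generation.

We work in the statistical model of Kalavasis, Mehrotra, and Velegkas [KMV25, STOC]. An algorithm receives i.i.d. strings from an unknown language $K$ in a countable collection and must output an unseen string of $K$. They showed that the error can always be made to decay exponentially. We show that it cannot always be made to decay monotonically. Already for regular languages, every consistent algorithm can be forced to pass, arbitrarily many times, from rarely erring to nearly always hallucinating. For every countable collection, we determine how large a rise in error is unavoidable.

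Our main positive result confines the rises almost entirely to a burn-in period that depends on $K$ but not on the distribution. For every countable collection and every $\delta>0$, we give a deterministic algorithm with an exponential rate whose error increases by at most $\delta$ in total after the burn-in. For regular languages, the burn-in cannot be removed and $\delta$ cannot be zero.

Finally, exact monotonicity can cost the entire rate: on a simple collection of regular languages, it is achievable, but only at arbitrarily slow rates.

## 1 Introduction

Learners do not always improve with experience. Children who say "went" may later say "goed" before recovering the correct form, and the risk of standard estimators can grow with the sample size [LVM19]. It is an old question whether such behavior is a defect of particular learners or a necessity. Devroye, Györfi, and Lugosi [DGL96] conjectured that no universally consistent classification rule has non-increasing learning curves. Pestov [Pes22] refuted this, and Bousquet, Daniely, Kaplan, Mansour, Moran, and Stemmer [BDK+22] showed that every classification algorithm can be made monotone with essentially the same performance.

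The same question arises for generative models and their hallucinations. Kleinberg and Mullainathan [KM24] modeled generation as producing unseen strings of an unknown language, and proved that this is eventually possible for every countable collection of candidates. Kalavasis, Mehrotra, and Velegkas [KMV25] introduced learning curves for this task and bounded them by $Ce^{-cn}$. The constants depend on the distribution, so the bound leaves the shape of the curve open.

> *Can a consistent generator guarantee that more data never increases its error? If not, how close to this can it come?*

### 1.1 Informal Results

#### 1.1.1 Setup and Definitions

Let $\mathcal L=\{L_1,L_2,\dots\}$ be a collection of infinite languages over a countable domain $\mathcal X$. A distribution $P$ is *valid* for $K\in\mathcal L$ if $\operatorname{supp}(P)=K$. A generating algorithm $\mathcal G$ sees $n$ i.i.d. draws from $P$, which form a set $S_n$, and outputs a possibly random string. Its error is
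$$\mathrm{er}_n(P)=\Pr[\text{output}\notin K\setminus S_n].$$
The algorithm is *consistent* if $\mathrm{er}_n(P)\to0$ for every valid $P$. It has an *exponential rate* if for every valid $P$ there are $C,c>0$ with $\mathrm{er}_n(P)\le Ce^{-cn}$ for all $n$.

**Definition 1 (Rise).** The *rise* of $\mathcal G$, and its *late rise* on $K$, are
$$\mathrm{Rise}(\mathcal G)=\sup_{P\text{ valid}}\ \sup_{n\le m}\big(\mathrm{er}_m(P)-\mathrm{er}_n(P)\big),$$
$$\mathrm{Late}(\mathcal G,K)=\lim_{N\to\infty}\ \sup_{P\text{ valid for }K}\ \sup_{N\le n\le m}\big(\mathrm{er}_m(P)-\mathrm{er}_n(P)\big).$$
The algorithm is *monotone* if $\mathrm{Rise}(\mathcal G)=0$.

#### 1.1.2 Main Results

Our first result separates generation from classification.

**Informal Theorem 1 (see Theorem 3.1).** *For every consistent generator for the infinite regular languages and every $k$, some valid distribution makes the probability of hallucinating climb from nearly $0$ to nearly $1$ at least $k$ times.*

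The size of the unavoidable rise is governed by how well outputs can be guaranteed against all languages consistent with the data.

**Informal Theorem 2 (see Theorem 3.2).** *For every countable collection, the infimum of the rise over consistent generators is one minus an explicit minimax value. It is approached by generators with exponential rates.*

These results leave room for a generator whose curve settles down once $n$ is large compared with the index of the target. No bound on the error itself can hold at that point in general, because $P$ may hide the informative strings for arbitrarily long. Nevertheless, the increases can be controlled uniformly in $P$.

**Informal Theorem 3 (see Theorem 3.3).** *For every countable collection and $\delta>0$, some deterministic generator with an exponential rate has the following property. On every distribution valid for $L_i$, the increases of its error at sample sizes $n\ge i$ sum to at most $\delta$.*

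Informal Theorem 1 shows that the burn-in is needed. So is the tolerance $\delta$.

**Informal Theorem 4 (see Theorem 3.4).** *Suppose the collection is closed under adding finitely many strings to a language. A consistent generator with zero late rise on every language exists if and only if the collection is trivial for generation in the sense of [KMV25].*

### 1.2 Technical Overview

**A Natural Strategy.** The transformation of [BDK+22] tests each new hypothesis on held-out data and keeps the old one unless the new one is better. This test is unavailable in generation. A string absent from the data may be invalid or merely rare, and no finite sample tells which.

**Our Approach.**

*A. Locking distributions.* By Baire's theorem, a consistent algorithm does well for $K$, at all large sample sizes, on a dense set of finitely supported distributions. Each of these is compatible with many other languages. Adding new strings with tiny masses barely changes the early part of the curve and steers the later part toward another language. Alternating between two languages gives Informal Theorem 1.

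For Informal Theorem 2, we add the algorithm's own early outputs to the support. These outputs are then correct for every consistent language. A small rise therefore obliges the later outputs to be nearly correct for all these languages at once.

*B. Changing one's mind slowly.* After the burn-in, the difficulty is accidental success: outputs aimed at a wrong hypothesis may lie in $K$, and abandoning that hypothesis then raises the error. Our algorithm keeps $M$ sets of strings and generates from a random one. It replaces one set at a time. Before each replacement, it waits until it can satisfy every consistent language that it was already considering at the previous replacement. Each language is thus harmed at most once after its burn-in, and by at most $1/M$.

*C. From arrival times to frequencies.* If this procedure is run on the data in order of arrival, an unlucky early sample can cause an enormous later wait. We instead feed it a synthetic history in which strings arrive according to their empirical frequencies. A randomly shifted threshold makes this history agree, with high probability, with one determined by $P$ and the shift alone. This gives near-monotonicity and an exponential rate together.

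*D. Zero tolerance.* If the late rise is zero, an adversary can introduce strings one at a time, so slowly that the accumulated losses are negligible. The algorithm can then never give up a language it has learned. This gives Informal Theorem 4.

### 1.3 Additional Results on Exact Monotonicity

In classification, monotonicity costs a constant factor in sample size and an additive $O(\sqrt{\log n/n})$ in error [BDK+22]. No such bound holds for generation.

**Informal Theorem 5 (see Theorem 3.6).** *Some collection of regular languages has monotone consistent generators, but all of them converge arbitrarily slowly.*

By contrast, the stricter error for generation with breadth can be made monotone for every collection satisfying Angluin's condition (Proposition 3.7). That criterion gives no credit for accidental success.

### 1.4 Takeaways, Discussion, and Open Problems

An increase in hallucination after adding data need not indicate a faulty training procedure, since consistency alone can force it. Gradual updates remove almost all late increases. The information discarded by deduplication matters here: for regular languages, algorithms that see only $n$ and the set $S_n$ have late rises close to $1$ (Proposition 3.5).

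Our lower bounds hold for all algorithms. Our upper bounds are information-theoretic and use more than membership queries. Two classification problems remain open.

**Open Question 1.** Theorem 3.2 characterizes when the rise can be made arbitrarily small. When can it be made exactly zero, and which rates are then optimal?

**Open Question 2.** Without the closure assumption of Theorem 3.4, which collections admit zero late rise?

### 1.5 Further Related Works

**Learning Curves for Generation.** The framework of universal rates is due to [BHM+21], and its use for generation to [KMV25]. Later work treats agnostic rates [HP26] and online mistake bounds [KPR26]. These works bound the amount of error. To our knowledge, its monotonicity has not been studied.

**Certifiable Generation.** Mansouri, Pour, Velegkas, and Zilles [MPVZ26] study online generators that eventually certify their outputs. They show that this is possible exactly when each language has a finite subset $T$ such that the languages containing $T$ have infinite intersection. The value in Theorem 3.2 is a fractional version of this condition.

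**Monotone and U-Shaped Learning.** Mhammedi [Mha21] obtains high-probability monotonicity for general losses that can be evaluated on data. Genin [Gen18] studies statistical methods whose chance of returning the true answer never falls by more than $\alpha$, and our rise is the analogous quantity. In inductive inference, it can be necessary to abandon a correct hypothesis [BCM+08]. Generation differs in that one output can be correct for many targets, and stops being correct once it appears in the data.

**Sources of Techniques.** Lemma 2.2 is a distributional form of the locking sequences of Blum and Blum [BB75]. The upper bound of Theorem 3.2 uses the critical languages of [KM24]. Theorem 3.3 uses bounds on finite intersections as in [CP25, LRT25], the classical construction of cohesive sets, random thresholds as in [ILPS22], and von Neumann's extractor [vN51]. Making early outputs deliberately worse, as in the upper bound of Theorem 3.6, is an idea of [BDK+22].

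## 2 Model and Preliminaries

**Algorithms.** For $A\subseteq\mathcal X$, let $\Delta(A)$ be the set of distributions with support contained in $A$. It is a complete metric space under total variation distance $d_{\rm TV}$. We write $\mathbf 1_x$ for the point mass at $x$.

A generating algorithm is a sequence of maps $\mathcal G_n:\mathcal X^n\to\Delta(\mathcal X)$. It *abstains* by outputting its first training string, which counts as an error. For $X_1,\dots,X_n$ i.i.d. from any $P\in\Delta(\mathcal X)$, and any $A\subseteq\mathcal X$, put
$$\nu_n(P,A)=\mathbb E\big[\mathcal G_n(X_1,\dots,X_n)(A\setminus S_n)\big],$$
$$\sigma_n(P,A)=\Pr\big[\operatorname{supp}\mathcal G_n(X_1,\dots,X_n)\subseteq A\setminus S_n\big].$$
If $P$ is valid for $K$, then $\mathrm{er}_n(P)=1-\nu_n(P,K)$, and the *hallucination probability* is $\nu_n(P,\mathcal X\setminus K)$. We call $1-\sigma_n(P,K)$ the *support error*. Both errors appear in [KMV25]. They coincide for deterministic algorithms, that is, those that output point masses.

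**Lemma 2.1.** *Let $\phi$ be either $\nu$ or $\sigma$.*

- *(a) $|\phi_n(P,A)-\phi_n(Q,A)|\le n\,d_{\rm TV}(P,Q)$.*
- *(b) $\phi_n(P,A)$ is non-decreasing in $A$, and $\sigma_n\le\nu_n$. The set function $\nu_n(P,\cdot)$ is a measure of total mass at most $1$.*
- *(c) If $Q$ is finitely supported and $A\triangle B\subseteq\operatorname{supp}(Q)$, then $\phi_n(Q,A)-\phi_n(Q,B)\to0$. In particular, $\nu_n(Q,\operatorname{supp}Q)\to0$.*
- *(d) If $\phi_m(P,K)\ge\phi_n(P,K)-r$ for all $P$ valid for $K$, then this holds for all $P\in\Delta(K)$.*

*Proof.* Part (a) follows from $d_{\rm TV}(P^n,Q^n)\le n\,d_{\rm TV}(P,Q)$, and (b) from the definitions. In (c), the event $S_n=\operatorname{supp}(Q)$ has probability tending to $1$, and on it $A\setminus S_n=B\setminus S_n$. Part (d) follows from (a), since the distributions valid for $K$ are dense in $\Delta(K)$. ∎

**Locking.** Call a nonempty set $\mathcal Q\subseteq\Delta(K)$ of finitely supported distributions *extendable in $K$* if, for all $Q\in\mathcal Q$ and $x\in K$, there are members of $\mathcal Q$ arbitrarily close to $Q$ that give $x$ positive mass.

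For example, take an open subset of $\Delta(K)$ and keep its finitely supported members whose support contains a fixed finite subset of $K$. If the open set is nonempty, the result is extendable.

**Lemma 2.2 (Locking).** *Let $\mathcal Q$ be extendable in $K$. Let $\Phi_1,\Phi_2,\dots$ be closed subsets of $\Delta(K)$ whose union contains every distribution valid for $K$. Then there are $N$, $Q\in\mathcal Q$, and $\rho>0$ such that every member of $\mathcal Q$ within distance $\rho$ of $Q$ lies in $\Phi_N$.*

*Proof.* The closure $Z$ of $\mathcal Q$ is a complete metric space. It is covered by the closed sets $\Phi_N\cap Z$ together with the closed sets $\{P\in Z:P(x)=0\}$ for $x\in K$. By extendability, the latter have empty interior in $Z$. By Baire's theorem, some $\Phi_N\cap Z$ has nonempty interior in $Z$, and this interior meets $\mathcal Q$. ∎

Suppose $\phi_n(P,K)\to1$ for all $P$ valid for $K$. Then the lemma applies to
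$$\Phi_N=\{P\in\Delta(K):\phi_n(P,K)\ge1-\varepsilon\text{ for all }n\ge N\}.$$
We call the resulting $Q$ an *$\varepsilon$-lock for $K$ in $\mathcal Q$*, with time $N$ and radius $\rho$.

## 3 Overview of Results

### 3.1 Results without a Burn-In

**Theorem 3.1 (Multiple Descent Is Unavoidable).** *Let $A,B\subseteq\mathcal X$ be disjoint and infinite. Suppose $\mathcal L$ contains every set that differs from $A$ or from $B$ in finitely many strings. For every consistent algorithm, $k\ge1$, and $\varepsilon>0$, there are $K\in\mathcal L$, a distribution $P$ valid for $K$, and sizes $n_1<m_1<\dots<n_k<m_k$ such that*
$$\mathrm{er}_{n_j}(P)<\varepsilon\quad\text{and}\quad\nu_{m_j}(P,\mathcal X\setminus K)>1-\varepsilon\qquad(1\le j\le k).$$
*If the algorithm is consistent for the support error, the first inequality can be required of the support error.*

The infinite regular languages satisfy the hypothesis, with $A$ and $B$ the strings of even and odd length.

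For a finite set $S$ and an infinite set $A$, define
$$v(S,A)=\sup_{\mu\in\Delta(A\setminus S)}\ \inf_{L\in\mathcal L:\,L\supseteq S}\mu(L),$$
where an empty infimum equals $1$. This is the success probability that unseen strings of $A$ can guarantee against all languages consistent with $S$.

**Definition 2 (Certification Value).** Put $v_K(S)=v(S,K)$ if $S\subseteq K$, and $v_K(S)=v(S,\mathcal X)$ otherwise. With $T$ and $S$ ranging over finite sets, define
$$\mathrm{cert}(\mathcal L)=\inf_{K\in\mathcal L}\ \sup_{T\subseteq K}\ \inf_{T\subseteq S\subseteq\mathcal X}v_K(S).$$

**Theorem 3.2 (Optimal Rise).** *Let $\mathcal L$ be countable. Every consistent algorithm has rise at least $1-\mathrm{cert}(\mathcal L)$. For every $\varepsilon>0$, some algorithm with an exponential rate has rise at most $1-\mathrm{cert}(\mathcal L)+\varepsilon$.*

**Example 1 (Every Rational Value Occurs).** Fix integers $0\le a\le k$ with $k\ge1$. Split $\mathcal X$ into $k+a$ infinite columns, and let $\mathcal L$ consist of all unions of $k$ columns with a finite set.

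Spreading $\mu$ equally over the $k$ columns of $K$ shows that $v_K(S)\ge1-a/k$ always. Equality holds when $S\subseteq K$ contains the finite part of $K$, because a consistent language can omit the unseen strings of the $a$ heaviest columns. So the optimal rise is $a/k$.

**Example 2 (Identifiability Does Not Help).** Let $\mathcal L$ consist of $\mathbb N$ and the sets $\{1,\dots,i\}\cup B_i$ for $i\ge1$, where $\mathbb N,B_1,B_2,\dots$ are disjoint and infinite. No language contains another, so $\mathcal L$ is identifiable in the limit. But $v_{\mathbb N}(\{1,\dots,i\})=0$ for every $i$, so every consistent generator has rise $1$.

### 3.2 Results with a Burn-In

**Theorem 3.3 (Near-Monotone Generation at an Exponential Rate).** *For every countable collection $\mathcal L=\{L_1,L_2,\dots\}$ and every $\delta>0$, there is a deterministic algorithm with an exponential rate such that, for every $i$ and every $P$ valid for $L_i$,*
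$$\sum_{n\ge i}\max\{\mathrm{er}_{n+1}(P)-\mathrm{er}_n(P),\,0\}\le\delta.$$

The algorithm needs membership queries and the cardinalities of finite Boolean combinations of languages. It is therefore computable for regular languages given by automata.

The burn-in must depend on the language in general. A common burn-in could be removed by abstaining until it ends, and Theorem 3.1 would then apply.

Following [KMV25], call $\mathcal L$ *trivial for generation* if no finite subcollection has a finite nonempty intersection.

**Theorem 3.4 (Zero Late Rise).** *Let $\mathcal L$ be countable, and suppose $L\cup F\in\mathcal L$ whenever $L\in\mathcal L$ and $F\subseteq\mathcal X$ is finite. The following are equivalent.*

1. *$\mathcal L$ is trivial for generation.*
2. *Some algorithm has $\mathrm{er}_n(P)=0$ whenever $P$ is valid for $L_i$ and $n\ge i$.*
3. *Some consistent algorithm $\mathcal G$ has $\mathrm{Late}(\mathcal G,K)=0$ for every $K\in\mathcal L$.*

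*The same equivalence holds for the support error.*

Thus every consistent generator for the infinite regular languages has one fixed target on which rises of a fixed height occur arbitrarily late. For a natural class of algorithms, that height is close to $1$.

**Proposition 3.5 (Deduplicated Data).** *Let $\mathcal L$ be as in Theorem 3.1. If $\mathcal G$ is consistent and its output distribution depends only on $n$ and $S_n$, then $\sup_{K\in\mathcal L}\mathrm{Late}(\mathcal G,K)=1$.*

This covers the subset-oracle algorithm of [KM24], which [KMV25, Section 5.2.3] shows to have an exponential rate.

### 3.3 Further Results for Exact Monotonicity

Let $\mathcal X=\{0,1\}^*$, and let $[y]$ be the set of strings having $y$ as a prefix. Consider the languages with at most one forbidden prefix:
$$\mathcal L_{\rm pre}=\{\mathcal X\}\cup\{\mathcal X\setminus[y]:y\text{ a nonempty string}\}.$$

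**Theorem 3.6 (Monotonicity Can Force Arbitrarily Slow Rates).** *The collection $\mathcal L_{\rm pre}$ has a monotone consistent algorithm. For every such algorithm and every nonnegative function $R$ with $R(n)\to0$, some $P$ valid for $\mathcal X$ satisfies $\mathrm{er}_n(P)>R(n)$ for infinitely many $n$.*

By Theorem 3.2, the same collection admits an exponential rate as soon as any positive rise is tolerated.

The *breadth error* of [KMV25] is $\Pr[\operatorname{supp}\mathcal G_n\ne K\setminus S_n]$. *Angluin's condition* [Ang80], without its computability requirement, asks that every $L\in\mathcal L$ have a *tell-tale*: a finite $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$.

**Proposition 3.7 (Monotone Breadth).** *If a countable collection satisfies Angluin's condition, some algorithm has non-increasing and exponentially decaying breadth error on every valid distribution.*

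This is a direct consequence of the known fact that tell-tales can be made non-clashing (see [MPVZ26, Theorem 2.5]). We include it for comparison with Example 2.

## 4 Organization of the Rest of the Paper

Sections 5, 6, and 7 prove the results of Sections 3.1, 3.2, and 3.3, respectively. The lower bounds all use Lemma 2.2. The proof of Theorem 3.3, in Section 6.1, is independent of the others.

## 5 Proofs from Section 3.1 (Results without a Burn-In)

### 5.1 Proof of Theorem 3.1 (Multiple Descent Is Unavoidable)

Let $\phi=\nu$, or let $\phi=\sigma$ for the claim about the support error. For $j=0,\dots,k$, we construct disjoint finite sets $E_j,F_j\subseteq B$, sizes $n_1<m_1<\dots<n_j<m_j$, and a distribution $Q_j\in\Delta(A\cup F_j)$ that lies in the open set
$$U_j=\big\{Q:\ \phi_{n_l}(Q,A\cup F_j)>1-\varepsilon\ \text{ and }\ \nu_{m_l}(Q,E_j)>1-\varepsilon\ \text{ for all }l\le j\big\}.$$
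Start with $E_0=F_0=\emptyset$, $m_0=0$, and any $Q_0\in\Delta(A)$. Suppose step $j$ is complete.

**Lowering the error.** Let $Q'$ be an $\varepsilon/2$-lock for $A\cup F_j$ among the finitely supported members of $U_j\cap\Delta(A\cup F_j)$. Choose $n_{j+1}>m_j$ so large that $Q'$ lies in the open set
$$U'=\{Q\in U_j:\phi_{n_{j+1}}(Q,A\cup F_j)>1-\varepsilon\}.$$

**Raising the error.** The language $K'=(B\setminus E_j)\cup\operatorname{supp}(Q')$ belongs to $\mathcal L$, contains $F_j$, and avoids $E_j$. The set $U'\cap\Delta(K')$ is nonempty because it contains $Q'$. Hence its finitely supported members whose support contains $\operatorname{supp}(Q')\cup F_j$ form an extendable set. Let $Q_{j+1}$ be an $\varepsilon/2$-lock for $K'$ in this set, and let $T=\operatorname{supp}(Q_{j+1})$.

By Lemma 2.1(b) and (c), some $m_{j+1}>n_{j+1}$ satisfies
$$\nu_{m_{j+1}}(Q_{j+1},K'\setminus T)>1-\varepsilon.$$
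By countable additivity, the inequality persists for a finite set $E\subseteq K'\setminus T\subseteq B$.

Put $E_{j+1}=E_j\cup E$ and $F_{j+1}=T\cap B$. These sets are disjoint, and they contain $E_j$ and $F_j$ respectively. Also $T\subseteq A\cup F_{j+1}$. By Lemma 2.1(b), $Q_{j+1}\in U_{j+1}$, which completes the step.

Finally, let $K=A\cup F_k$. By density, $U_k$ contains a distribution $P$ valid for $K$. Since $E_k\cap K=\emptyset$, this $P$ has the required properties. ∎

### 5.2 Proof of Theorem 3.2 (Optimal Rise)

**Lower bound.** Let $\mathcal G$ be consistent with rise $r$. Fix $K\in\mathcal L$ and $\varepsilon\in(0,1)$. Let $Q$ be an $\varepsilon$-lock for $K$ among all finitely supported members of $\Delta(K)$, with time $N$ and radius $\rho$. Choose a finite set $T$ with $\operatorname{supp}(Q)\subseteq T\subseteq K$ and $\nu_N(Q,T)\ge1-2\varepsilon$.

Fix any finite $S\supseteq T$, and put
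$$Q'=(1-\lambda)Q+\lambda\,\mathrm{Unif}(S),\qquad0<\lambda<\min\{\rho,\varepsilon/N\}.$$
Its support is $S$. For every $L\in\mathcal L$ containing $S$ and every $m>N$, Lemma 2.1 gives
$$\nu_m(Q',L)\ge\nu_N(Q',L)-r\ge\nu_N(Q',T)-r\ge1-r-3\varepsilon.$$

Choose $m>N$ with $\nu_m(Q',S)\le\varepsilon$. Let $A=K$ if $S\subseteq K$, and $A=\mathcal X$ otherwise. In both cases $\nu_m(Q',\mathcal X\setminus A)\le\varepsilon$; in the first case, this is because $Q'$ is within the radius of the lock.

Restrict the measure $\nu_m(Q',\cdot)$ to $A\setminus S$, and add mass arbitrarily to obtain $\mu\in\Delta(A\setminus S)$. Then $\mu(L)\ge1-r-5\varepsilon$ for all $L\supseteq S$ in $\mathcal L$, so $v_K(S)\ge1-r-5\varepsilon$. As $S$, $\varepsilon$, and $K$ were arbitrary, $\mathrm{cert}(\mathcal L)\ge1-r$.

**Upper bound.** Write $\kappa=\mathrm{cert}(\mathcal L)$. Choose finite sets $T_i\subseteq L_i$ such that:

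1. $v_{L_i}(S)>\kappa-\varepsilon$ for all finite $S\supseteq T_i$;
2. $|T_i|\ge i$;
3. if $j<i$ and $T_i\subseteq L_j$, then $L_i\subseteq L_j$.

Property 1 is available by the definition of $\kappa$. It survives enlarging $T_i$, which secures the other two.

On a sample with set $S$, let $I(S)=\{i:T_i\subseteq S\}$, which is finite by property 2. If $I(S)$ is empty, abstain. Otherwise, take the largest $i\in I(S)$ with $S\subseteq L_i$, or the least $i\in I(S)$ if there is no such index. Output a distribution witnessing $v_{L_i}(S)>\kappa-\varepsilon$.

Along any sequence of strings from $K$, the conditional success probability is $0$ until $I(S_n)$ becomes nonempty, and exceeds $\kappa-\varepsilon$ from then on. Between any two times it therefore falls by at most $1-\kappa+\varepsilon$. Taking expectations bounds the rise.

For the rate, let $K=L_z$ and suppose $T_z\subseteq S_n$. The chosen index satisfies $i\ge z$ and $T_i\subseteq S_n\subseteq L_i\cap L_z$. Property 3 gives $L_i\subseteq K$, and the output lies in $L_i\setminus S_n$. Hence
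$$\mathrm{er}_n(P)\le\sum_{x\in T_z}(1-P(x))^n.\qquad∎$$

## 6 Proofs from Section 3.2 (Results with a Burn-In)

### 6.1 Proof of Theorem 3.3 (Near-Monotone Generation at an Exponential Rate)

Choose an integer $a\ge1$ with $M=2^a\ge2/\delta$. Put $g(t)=3\cdot256^{t+1}$ for $t\ge0$.

#### 6.1.1 An Online Procedure

The languages $L_1,\dots,L_{g(t)}$ partition $\mathcal X$ into finitely many classes according to membership. Call the infinite classes *$t$-cells*. Every $t$-cell contains a $(t+1)$-cell. If $i\le g(t)$, each $t$-cell is either contained in $L_i$ or disjoint from it.

Let $D(m)$ be the least positive integer that bounds the sizes of all finite sets of the form $\bigcap_{j\in J}L_j$ with $J\subseteq\{1,\dots,m\}$. An empty intersection equals $\mathcal X$. The function $D$ is non-decreasing.

> **Rotation procedure**
>
> **Input:** finite sets $H_1\subseteq H_2\subseteq\cdots$.
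>
> Start with $M$ empty slots and $\tau=0$. At each time $t=1,2,\dots$:
>
> 1. *Refine.* In every nonempty slot, pass from its $(t-1)$-cell to a $t$-cell inside it.
> 2. *Replace.* If $|H_t|>D(g(\tau))$, let $I=\bigcap\{L_j:j\le g(\tau),\ H_t\subseteq L_j\}$. Overwrite the next slot in cyclic order with a $t$-cell inside $I$, and set $\tau=t$.

In step 2, the set $I$ contains $H_t$, so it is infinite by the definition of $D$. It is a union of membership classes at time $t$, so it contains a $t$-cell. All choices are made by fixed rules, and the state at time $t$ depends only on $H_1,\dots,H_t$.

Fix a target $K=L_i$. Call a slot *good* if it holds a cell contained in $K$. Let $b_t(H)$ be the fraction of slots that are not good at the end of time $t$.

**Lemma 6.1.** *Suppose every $H_t$ is contained in $K$.*

- *(a) $\sum_{t\ge1:\,g(t)\ge i}\max\{b_{t+1}(H)-b_t(H),0\}\le1/M$.*
- *(b) For every non-decreasing unbounded function $h$, there is a time $t^*$, independent of $H$, with the following property. If $|H_u|\ge h(u)$ for all $u\le t^*$, then $b_t(H)=0$ for all $t\ge t^*$.*
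- *(c) If $|H_t|\le1$, then $b_t(H)=1$.*

*Proof.* Let $u_0\ge1$ be least with $g(u_0)\ge i$. After time $u_0$, refining never changes whether a slot is good. Every replacement after time $u_0$, except possibly the first, has $\tau>u_0$. For such a replacement, $K$ is among the intersected languages, so the new cell is good. The one exception affects a single slot. This proves (a).

For (b), choose $u_0<u_1<\dots<u_{M+1}=t^*$ with $h(u_{l+1})>D(g(u_l))$. Each interval $(u_l,u_{l+1}]$ contains a replacement: if none has occurred earlier in the interval, then $\tau\le u_l$ and the test succeeds at time $u_{l+1}$. So at least $M+1$ replacements occur in $(u_0,t^*]$. The last $M$ of them make all slots good, and all slots stay good afterward.

For (c), no replacement has occurred by time $t$, since $D\ge1$. ∎

#### 6.1.2 The Statistical Algorithm

A sample size $n$ belongs to *stage $t$* if $3\cdot256^t\le n<g(t)$. The algorithm abstains before stage $t_0=a+4$. In stage $t\ge t_0$, it does the following, with $N=256^t$.

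> **Generating algorithm**
>
> 1. Let $\widehat P$ be the empirical distribution of the first $N$ samples.
> 2. Group the next $2N$ samples into $N$ pairs. Each pair of distinct strings yields one bit, recording which of the two comes first in a fixed order of $\mathcal X$. If there are fewer than $a+3t$ bits, abstain.
> 3. Use the first $a$ bits to select a slot $J$. Use the next $3t$ bits to select a multiple $\widehat\theta$ of $8^{-t}$ in $[1,2)$.
> 4. Run the rotation procedure up to time $t$ on the sets $\widehat H_u=\{x:\widehat P(x)>\widehat\theta\,2^{-u}\}$.
> 5. If slot $J$ is empty, abstain. Otherwise, output the first string of its cell outside $S_n$.

Fix $P$ valid for $K=L_i$ and a stage $t\ge t_0$ with $g(t)\ge i$. The output is correct exactly when there are enough bits and slot $J$ is good. So the error has a constant value $e_t$ throughout the stage.

Given which pairs are unequal, their bits are independent and fair by symmetry. They are also independent of $\widehat P$. Let $\gamma_t$ be the probability of having too few bits. Then
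$$e_t=\gamma_t+(1-\gamma_t)\widehat f_t,\qquad\widehat f_t=\mathbb E\,b_t(\widehat H),\tag{1}$$
where in the expectation $\widehat\theta$ is uniform on its grid and independent of $\widehat P$.

A pair is unequal with probability $q=1-\sum_xP(x)^2\ge1-\max_xP(x)$. The Chernoff bound gives
$$\gamma_t\le e^{-qN/8}\qquad\text{whenever }a+3t\le qN/2.\tag{2}$$

#### 6.1.3 Bounding the Total Rise

We compare all stages with a single run of the rotation procedure. Let $\theta$ be uniform on $[1,2)$, and put
$$H_u=\{x:P(x)>\theta\,2^{-u}\},\qquad f_t=\mathbb E\,b_t(H).$$

**Lemma 6.2.** *If $t\ge t_0$ and $g(t)\ge i$, then $|e_t-f_t|\le5\cdot2^{-t}$.*

*Proof.* Take $\theta$ independent of $\widehat P$, and obtain $\widehat\theta$ by rounding $\theta$ down. Let $\xi=\sup_x|\widehat P(x)-P(x)|$. Then $\mathbb E\xi^2\le\sum_xP(x)/N=1/N$, so $\mathbb E\xi\le16^{-t}$.

Suppose $x\in H_u\triangle\widehat H_u$ for some $u\le t$. Exactly one of $2^uP(x)-\theta$ and $2^u\widehat P(x)-\widehat\theta$ is positive. Therefore
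$$\max\{P(x),\widehat P(x)\}>2^{-t}\qquad\text{and}\qquad|2^uP(x)-\theta|\le2^t\xi+8^{-t}.$$
Given $\widehat P$, at most $2^{t+1}$ strings satisfy the first condition. A union bound over these strings and over $u\le t$ gives
$$|\widehat f_t-f_t|\le\Pr[\exists u\le t:H_u\ne\widehat H_u]\le t\,2^{t+1}\cdot2\big(2^t\,\mathbb E\xi+8^{-t}\big)\le8t\,4^{-t}\le4\cdot2^{-t}.$$

**Case A ($\max_xP(x)>1-2^{-t}$).** Here $|H_t|\le1$, so $f_t=1$ by Lemma 6.1(c). By (1), $\widehat f_t\le e_t\le1$, and the claim follows.

**Case B ($\max_xP(x)\le1-2^{-t}$).** Here $qN\ge128^t$, while $a+3t\le4t\le128^t/2$. By (2), $\gamma_t\le2^{-t}$. By (1), $|e_t-\widehat f_t|\le2^{-t}$, and the claim follows. ∎

Before stage $t_0$ the error equals $1$ and cannot increase. Afterward, at sample sizes $n\ge i$, it changes only when passing from a stage $t$ with $g(t)\ge i$ to stage $t+1$.

Averaging Lemma 6.1(a) over $\theta$ shows that the increases of $f_t$ over these stages sum to at most $1/M$. By Lemma 6.2, the increases of $e_t$ sum to at most
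$$\frac1M+\sum_{t\ge t_0}5\big(2^{-t}+2^{-t-1}\big)=\frac1M+15\cdot2^{-t_0}\le\frac2M\le\delta.$$

#### 6.1.4 The Exponential Rate

Put $h(u)=|\{x:P(x)>4\cdot2^{-u}\}|$, which is unbounded because $K$ is infinite. Take $t^*$ from Lemma 6.1(b), and let $W$ be the finite set $\{x:P(x)>4\cdot2^{-t^*}\}$.

Suppose $\widehat P(x)\ge P(x)/2$ for all $x\in W$. Since $\widehat\theta<2$, we get $|\widehat H_u|\ge h(u)$ for all $u\le t^*$, and hence $b_t(\widehat H)=0$ for $t\ge t^*$. Now $q>0$ is fixed, so (1), (2), and the Chernoff bound give, for all large $t$,
$$e_t\le e^{-qN/8}+\sum_{x\in W}e^{-P(x)N/8}.$$
Since $N>n/768$ throughout stage $t$, the rate is exponential. ∎

### 6.2 Proof of Theorem 3.4 (Zero Late Rise)

Suppose $\mathcal L$ is trivial. Then $L_1\cap\dots\cap L_n$ is infinite for every $n$; otherwise, adding one common string to these languages would give a finite nonempty intersection. Outputting an unseen string of this intersection proves (1)⇒(2), as in [KMV25, Lemma 5.9]. The implication (2)⇒(3) is immediate.

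Assume (3), and let $\phi$ be $\nu$ or $\sigma$ according to the error considered. For finitely supported $Q$ and $L\in\mathcal L$, put $w(Q,L)=\liminf_n\phi_n(Q,L)$. By Lemma 2.1(c),
$$w(Q,L\cup F)=w(Q,L)\qquad\text{for all }F\subseteq\operatorname{supp}(Q).\tag{3}$$

**Lemma 6.3 (One Rare String Does Little Harm).** *Let $Q$ be finitely supported, $L\in\mathcal L$, and $x\in\mathcal X$. Put $Q_\lambda=(1-\lambda)Q+\lambda\mathbf 1_x$. Then $\liminf_{\lambda\downarrow0}w(Q_\lambda,L)\ge w(Q,L)$.*

*Proof.* Fix $\eta\in(0,1)$, and let $L'=L\cup\operatorname{supp}(Q)\cup\{x\}\in\mathcal L$. The late rise on $L'$ is zero. By Lemma 2.1(d), every sufficiently large $n$ therefore satisfies
$$\phi_m(P,L')\ge\phi_n(P,L')-\eta\qquad\text{for all }m\ge n\text{ and }P\in\Delta(L').$$
Choose such an $n$ that also satisfies $\phi_n(Q,L)\ge w(Q,L)-\eta$. For $0<\lambda<\eta/n$ and $m\ge n$,
$$\phi_m(Q_\lambda,L')\ge\phi_n(Q_\lambda,L')-\eta\ge\phi_n(Q,L')-2\eta\ge w(Q,L)-3\eta.$$
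By Equation (3), $w(Q_\lambda,L)=w(Q_\lambda,L')\ge w(Q,L)-3\eta$. ∎

Suppose, for a contradiction, that $K_1,\dots,K_r\in\mathcal L$ have a finite intersection $I$. Let $\mathcal Q_j$ be the set of finitely supported $Q$ such that $I\subseteq\operatorname{supp}(Q)$ and
$$w(Q,K_l)>1-1/r\qquad\text{for all }l\le j.$$
We show by induction that each $\mathcal Q_j$ is nonempty. This is clear for $j=0$.

Given $Q\in\mathcal Q_{j-1}$, put $K=K_j\cup\operatorname{supp}(Q)\in\mathcal L$. By Lemma 6.3, the set
$$\{Q'\in\mathcal Q_{j-1}:\operatorname{supp}(Q)\subseteq\operatorname{supp}(Q')\subseteq K\}$$
is extendable in $K$. Let $Q'$ be a $\frac1{2r}$-lock for $K$ in it. By Equation (3), $w(Q',K_j)=w(Q',K)>1-1/r$, so $Q'\in\mathcal Q_j$.

Now take $Q\in\mathcal Q_r$. Each string outside $I$ lies in at most $r-1$ of the languages $K_l$. Hence
$$\sum_{l=1}^r\phi_n(Q,K_l)\le\sum_{l=1}^r\nu_n(Q,K_l)\le r-1+\nu_n(Q,I).$$
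The right side tends to $r-1$ by Lemma 2.1(c). The lower limit of the left side is at least $\sum_lw(Q,K_l)>r-1$. This contradiction shows that $\mathcal L$ is trivial. ∎

### 6.3 Proof of Proposition 3.5 (Deduplicated Data)

Fix $\varepsilon\in(0,1)$. Let $Q$ be an $\varepsilon$-lock for $A$, with finite support $T$. Let $Q'$ be an $\varepsilon$-lock for $B\cup T$ with finite support $T'\supseteq T$. Put $K=A\cup T'\in\mathcal L$.

For any sufficiently large $n$, the distribution $Q''=(1-\varepsilon/n)Q+(\varepsilon/n)Q'$ satisfies $\nu_n(Q'',K)\ge1-2\varepsilon$. Fix such an $n$.

Both $Q'$ and $Q''$ have support $T'$, so under either one $S_m=T'$ with probability tending to $1$ as $m\to\infty$. The algorithm depends only on $m$ and $S_m$. Together with Lemma 2.1(c), this gives, for large $m$,
$$\nu_m(Q'',B\setminus T')\ge\nu_m(Q',B\setminus T')-\varepsilon\ge1-3\varepsilon.$$
As $B\setminus T'$ is disjoint from $K$, we get $\nu_m(Q'',K)\le3\varepsilon$. The language $K$ does not depend on $n$, so Lemma 2.1(d) gives $\mathrm{Late}(\mathcal G,K)\ge1-5\varepsilon$. ∎

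## 7 Proofs from Section 3.3 (Further Results for Exact Monotonicity)

### 7.1 Proof of Theorem 3.6 (Monotonicity Can Force Arbitrarily Slow Rates)

A *tree* is a finite nonempty set of binary strings closed under taking prefixes. Its *frontier* $Y(T)$ consists of the strings outside $T$ whose proper prefixes all lie in $T$. We have $|Y(T)|=|T|+1$, and the sets $[y]$ for $y\in Y(T)$ partition $\mathcal X\setminus T$.

**A monotone algorithm.** Let $T_n$ be the tree of all prefixes of strings in $S_n$. Call $j=\lfloor\log_2|Y(T_n)|\rfloor\ge1$ the *phase*. It never decreases.

When phase $j$ begins, pick $2^j$ strings of the current frontier and append $2^{j+1}$ zeros to each, obtaining a set $W_j$. Throughout the phase, output a uniform string of $W_j$ with probability $1-2^{-j}$, and abstain otherwise.

Observing a string of $W_j$ would end the phase, so $W_j$ is unseen while it is in use. The target omits at most one string of $W_j$. Indeed, if $K=\mathcal X\setminus[z]$, then $z$ lies outside the tree at the start of the phase, so $[z]\subseteq[y]$ for a single frontier string $y$.

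The conditional success probability is thus constant during phase $j$ and lies in
$$\big[(1-2^{-j})^2,\ 1-2^{-j}\big]\subseteq\big[1-2^{-(j-1)},\ 1-2^{-j}\big].$$
So it never decreases along a sample sequence. It tends to $1$ almost surely, because $|S_n|\to\infty$ almost surely. Taking expectations shows that the algorithm is monotone and consistent.

**Arbitrarily slow rates.** Let $\mathcal G$ be monotone and consistent. Suppose every $P$ valid for $\mathcal X$ has $\mathrm{er}_n(P)\le R(n)$ for all large $n$. Apply Lemma 2.2 to the set of all finitely supported distributions, with
$$\Phi_N=\{P:\nu_n(P,\mathcal X)\ge1-R(n)\text{ for all }n\ge N\}.$$
We obtain an open ball $U$ such that $\nu_n(Q,\mathcal X)\to1$ for every finitely supported $Q\in U$.

For a nonempty string $y$ and $Q\in\Delta(\mathcal X\setminus[y])$, define
$$\omega(Q,y)=1-\sup_n\nu_n(Q,\mathcal X\setminus[y]).$$
By Lemma 2.1(a), this is upper semicontinuous in $Q$. By monotonicity and Lemma 2.1(d), the supremum is a limit. So for finitely supported $Q\in U$ whose support avoids $[y]$,
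$$\omega(Q,y)=\lim_n\nu_n(Q,[y]).\tag{4}$$
If the support of $Q\in U$ is a tree $T$, then (4) and Lemma 2.1(c) give
$$\sum_{y\in Y(T)}\omega(Q,y)=1.\tag{5}$$

Choose $Q_0\in U$ whose support is a tree $T_0$. By (5), there are $z\in Y(T_0)$ and $\alpha>0$ with $\omega(Q_0,z)>\alpha$. Put $K=\mathcal X\setminus[z]$ and
$$\mathcal Q=\{Q\in U:\ \operatorname{supp}(Q)\text{ is a tree},\ T_0\subseteq\operatorname{supp}(Q)\subseteq K,\ \omega(Q,z)>\alpha\}.$$

We claim that $\mathcal Q$ is extendable in $K$. Take $Q\in\mathcal Q$ and $x\in K$. Let $T'$ consist of $\operatorname{supp}(Q)$ and all prefixes of $x$. Then $T'$ is a tree contained in $K$, and $z\in Y(T')$. Put $Q_\lambda=(1-\lambda)Q+\lambda\,\mathrm{Unif}(T')$, which lies in $U$ for small $\lambda>0$. By (5) for $Q_\lambda$ and upper semicontinuity,
$$\liminf_{\lambda\downarrow0}\omega(Q_\lambda,z)\ge1-\sum_{y\in Y(T')\setminus\{z\}}\omega(Q,y)\ge\omega(Q,z)>\alpha.$$
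The middle inequality follows from (4), because the sets $[y]$ for $y\in Y(T')$ are disjoint and avoid $\operatorname{supp}(Q)$. Thus $Q_\lambda\in\mathcal Q$ for small $\lambda>0$, proving the claim.

Since $\mathcal G$ is consistent, there is an $\alpha$-lock $Q$ for $K$ in $\mathcal Q$. It satisfies $\omega(Q,z)\le\alpha$, contradicting the definition of $\mathcal Q$. ∎

### 7.2 Proof of Proposition 3.7 (Monotone Breadth)

List the languages without repetition. Enlarge the tell-tale $T_i$ of $L_i$ so that, for $j<i$, the inclusion $T_i\subseteq L_j$ implies $L_i\subseteq L_j$.

For any finite $S$, at most one index $i$ satisfies $T_i\subseteq S\subseteq L_i$. Indeed, if $j<i$ both did, then $T_j\subseteq L_i\subseteq L_j$, and the tell-tale property would force $L_i=L_j$.

If such an index exists for $S_n$, output a distribution with support $L_i\setminus S_n$. Otherwise, abstain. For the target $K=L_z$, the support equals $K\setminus S_n$ exactly when $T_z\subseteq S_n$. The breadth error is therefore $\Pr[T_z\not\subseteq S_n]$, which is non-increasing and at most $\sum_{x\in T_z}(1-P(x))^n$. ∎
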